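# The Chambolle–Pock method can need exponentially many iterations for the value function of a stationary Mean Field Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chambolle–Pock method without splitting, with fixed step sizes and extrapolation parameter one, which Briceño-Arias, Kalise and Silva proposed for stationary Mean Field Games with small viscosity $\nu$. The Hamiltonian is quadratic and the coupling is $m+V(x)$. For every $V$, we prove that the worst-case number of iterations needed to halve a bounded primal-dual error is the reciprocal of the minimum of the equilibrium density, up to powers of $\nu$ and of the mesh size $h$. No stable acceleration with prescribed coefficients removes this factor. Next, we consider even single-well potentials of one variable whose inviscid equilibrium leaves part of the torus empty. We let $\nu,h\to0$, with $h/\nu$ convergent and $\nu\log h\to0$, and determine the asymptotics of the value function iterates from the uniform initialization. The $k$-th iterate has the correct gradient where the equilibrium density exceeds $1/k$, and zero gradient elsewhere. Hence a fixed small accuracy requires $\exp((S+o(1))/\nu)$ iterations, with $S>0$ explicit, and the usual stopping rule returns an asymptotically constant value function. In the same examples, the density converges at a rate independent of $\nu$ and $h$.

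## 1 Introduction

Mean Field Games (MFG), due to Lasry and Lions [17] and to Huang, Caines and Malhamé [15], describe equilibria of differential games with many small players. In the ergodic case, the unknowns are a value function $u$, whose gradient determines the optimal feedback, a density $m$, and a constant $\lambda$. We consider the system
$$
\begin{aligned}
-\nu\Delta u+\tfrac12|\nabla u|^2-\lambda&=m+V&&\text{in }\mathbb T^2,\\
-\nu\Delta m-\operatorname{div}(m\nabla u)&=0&&\text{in }\mathbb T^2,
\end{aligned}
\qquad m\ge0,\quad \int m=1,\quad\int u=0. \tag{1.1}
$$

Briceño-Arias, Kalise and Silva [8] identified the finite difference scheme of Achdou and Capuzzo-Dolcetta [1] as the optimality system of a variational problem, and solved that problem by proximal methods. System (1.1) is the setting of their Test 2. Their algorithms converge for each $\nu\ge0$ and each mesh. In their experiments, the method of Chambolle and Pock [10] without splitting (CP-U) performed best at low viscosity, and its iteration counts stayed moderate as $\nu\downarrow0$. The method was extended to time-dependent games in [7], and robustness for small $\nu$ is also reported for the related algorithm of [18].

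The convergence estimates that we know for such methods in MFG are upper bounds. They include the $O(1/k)$ rate for the ergodic duality gap [10], used for discrete games in [6], and a linear rate for a dual forward-backward method under local strong convexity [9]. Mirror methods are analyzed in [3, 5]. Outside MFG, lower bounds are known for worst-case families of saddle point problems [4, 20]. Xiong and Freund [21] bound the complexity of a restarted method through the geometry of near-optimal sets, and point out that sharpness constants can be exponentially small. We are not aware of a lower bound in terms of the viscosity for CP-U, or of a description of its iterates as $\nu\downarrow0$.

Our purpose is to find out how far robustness in $\nu$ extends. We treat CP-U with extrapolation parameter one and step sizes independent of $\nu$ and $h$. Let $(m^*,u^*,\lambda^*)$ be the discrete equilibrium and $\mu=\min m^*$. Theorem 3.1 shows that, for every $V$, the worst-case number of iterations needed to halve a bounded error lies between $c\nu h^2/\mu$ and $C/(h^2\mu)$. The lower bound also holds under relaxation, averaging, Halpern anchoring and scheduled restarts.

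The main result, Theorem 4.1, concerns the natural initialization with uniform density and all other variables zero. Suppose that $V$ is an even single-well function of one variable and that the inviscid density $(V+\bar\lambda)^-$ vanishes on an interval. Let $\nu,h\to0$ with $h/\nu$ convergent and $\nu\log h\to0$. We prove that
$$
\sup_{k\ge1}\ \big\|D_1u^k-\mathbf 1_{\{k\,m^*\ge1\}}D_1u^*\big\|_{L^1}\longrightarrow0 . \tag{1.2}
$$
When $h/\nu\to0$, this takes a simple form. Up to additive constants, $u^*$ tends to the Agmon distance $U(x)=\int_0^{|x|}\sqrt{2(V+\bar\lambda)^+}$, while
$$
u^k\longrightarrow\min\{U,s\}\qquad\text{if }\ \nu\log k\to s .
$$
Bringing the oscillation of $u^k-u^*$ down to $\varepsilon<\max U$ therefore takes $\exp((\max U-\varepsilon+o(1))/\nu)$ iterations. The stopping rule of [8] is met much earlier, when $u^k$ is still almost constant. This contradicts no theorem of [8]. It shows that, in these examples, robustness holds for the density and fails for the value function and the feedback.

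The lower bounds rest on subsolutions of the discrete Hamilton–Jacobi–Bellman equation with a very small defect, which act as approximate fixed points. In the example they are built from exponential weights in the spirit of Agmon [2]. The exact exponent also requires an energy estimate localized in the empty region. We use the metric of He and Yuan [14] throughout. Our last-iterate estimate is of the type proved by Davis and Yin [11] for Douglas–Rachford splitting with a smooth term.

Section 2 presents the scheme and the algorithm. Section 3 treats general potentials, and Section 4 proves (1.2). A lemma on accelerated methods is proved in the Appendix.

## 2 Discrete MFG and the primal-dual iteration

### 2.1 Finite difference scheme

Let $\nu\in\,]0,1]$ and let $\mathbb T_h^2$ be the periodic grid of step $h=1/N$, with $N\ge4$. For scalar or vector grid functions, set $\langle a,b\rangle=h^2\sum a_{i,j}\cdot b_{i,j}$, with norm $\|\cdot\|$. Thus $\|a\|_\infty\le\|a\|/h$. We write $a^\pm=\max\{\pm a,0\}$. Let $D_1,D_2$ be the forward differences and $\Delta_h$ the five-point Laplacian, and set
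$$
[D_hu]_{i,j}=\big((D_1u)_{i,j},(D_1u)_{i-1,j},(D_2u)_{i,j},(D_2u)_{i,j-1}\big).
$$
The discrete divergence $B$ is the adjoint of $u\mapsto-[D_hu]$. Let $P_K$ be the projection onto $K=\mathbb R_+\times\mathbb R_-\times\mathbb R_+\times\mathbb R_-$, and define
$$
v(u)=P_K(-[D_hu]),\qquad H(u)=-\nu\Delta_hu+\tfrac12|v(u)|^2 .
$$
Each difference quotient of $u$ is minus the sum of two entries of $v(u)$. For instance,
$$
(D_1u)_{i,j}=-v^1(u)_{i,j}-v^2(u)_{i+1,j}. \tag{2.1}
$$

For a coupling $f$, the scheme of [1] is
$$
H(u)=f(x,m)+\lambda,\qquad-\nu\Delta_hm+B(m\,v(u))=0,\qquad\langle m,1\rangle=1,\quad\langle u,1\rangle=0. \tag{2.2}
$$
For every continuous $f$ it has a solution with $m>0$ [8, Theorem 2.1 and Corollary 2.2]. The solution is unique if $f$ is strictly increasing in $m$ [1, Corollary 1]. We denote by $(m^*,u^*,\lambda^*)$ the solution for $f(x,m)=m+V(x)$, with $V$ continuous, and put
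$$
v^*=v(u^*),\qquad\mu=\min m^*\in\,]0,1].
$$

### 2.2 The optimization problem

Let $Y$ be the space of grid functions $y=(m,w)$ with values in $\mathbb R\times\mathbb R^4$. Set $\hat b(m,w)=m|v|^2/2$ if $m\ge0$ and $w=mv$ for some $v\in K$, and $\hat b=+\infty$ otherwise. Define
$$
\mathcal B(y)=\langle\hat b(m,w),1\rangle,\qquad\varphi(y)=\mathcal B(y)+\langle V,m\rangle+\tfrac12\|m\|^2 .
$$
Let $\mathbf e=(1,0)\in Y$ and
$$
\Gamma(u,\lambda)=(\nu\Delta_hu+\lambda,\,[D_hu]).
$$
Denote by $\mathcal R$ the range of $\Gamma$ and by $\Pi$ the orthogonal projection onto $\mathcal R$. Note that $\Gamma(u,\lambda)=\Gamma(u,0)+\lambda\mathbf e$ is an orthogonal decomposition.

Problem $(P_h)$ of [8] consists in minimizing $\varphi$ under the constraints $-\nu\Delta_hm+Bw=0$ and $\langle m,1\rangle=1$, that is, $\Pi(y-\mathbf e)=0$. Its solution is $y^*=(m^*,m^*v^*)$, and $\sigma^*=\Gamma(u^*,\lambda^*)$ satisfies $-\sigma^*\in\partial\varphi(y^*)$.

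By [8, Lemma 2.1], $\hat b$ is the support function of $\{(\alpha,\beta)\,;\,\alpha+|P_K\beta|^2/2\le0\}$. Hence, if $\xi=(\alpha,\beta)\in\partial\varphi(y)$ and $v=P_K\beta$, then at every node
$$
w=mv,\qquad\alpha+\tfrac12|v|^2\le V+m,\qquad\xi\cdot y=\hat b(y)+(V+m)m. \tag{2.3}
$$
For $m'\ge0$, $v'\in K$ and $\beta\in\mathbb R^4$, we have $\beta\cdot v'\le P_K\beta\cdot v'$. Therefore
$$
\hat b(m',m'v')-m'\beta\cdot v'\ge\tfrac12m'\big(|v'-P_K\beta|^2-|P_K\beta|^2\big), \tag{2.4}
$$
with equality if $v'=P_K\beta$. In particular, for $y=(m,mv)\in\operatorname{dom}\varphi$ and every $u$,
$$
\mathcal B(y)+\langle\Gamma(u,0),y\rangle\ge\big\langle m,\tfrac12|v-v(u)|^2-H(u)\big\rangle, \tag{2.5}
$$
with equality if $v=v(u)$.

**Lemma 2.1.** *The following assertions hold.*

(i) *Let $y,\xi,v$ be as in (2.3) and let $y'=(m',m'v')\in\operatorname{dom}\varphi$. Then*
$$
\varphi(y')-\varphi(y)-\langle\xi,y'-y\rangle\ge\tfrac12\|m-m'\|^2+\tfrac12\langle m',|v-v'|^2\rangle .
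$$

(ii) *If $\tilde m\ge0$ and $-\nu\Delta_h\tilde m+B(\tilde m\,v(\tilde u))=0$, then for every $u$,*
$$
\langle\tilde m,H(u)-H(\tilde u)\rangle\ge\tfrac12\langle\tilde m,|v(u)-v(\tilde u)|^2\rangle .
$$

(iii) *The norms $\|m^*\|$ and $\|v^*\|$ are bounded in terms of $\|V\|_\infty$ only.*

**Proof.** By the last relation in (2.3), the left side in (i) equals
$$
\tfrac12\|m-m'\|^2+\mathcal B(y')-\langle(\alpha-V-m,\beta),y'\rangle .
$$
Now apply (2.4) and the inequality in (2.3).

For (ii), the point $(\tilde m,\tilde m\,v(\tilde u))$ is orthogonal to $\Gamma(u,0)$ for all $u$. Apply (2.5) to this point with $u$ and with $\tilde u$. The second application is an equality, and (ii) follows by subtraction.

For (iii), $\varphi(y^*)\le\varphi(\mathbf e)$ gives $\|m^*\|^2\le1+4\|V\|_\infty$. At a minimum point of $u^*$ we have $H(u^*)\le0$, so $\lambda^*\le\|V\|_\infty$. Hence $\frac12\|v^*\|^2=\langle H(u^*),1\rangle\le1+2\|V\|_\infty$. ∎

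### 2.3 The Chambolle–Pock iteration

Fix $\tau,\gamma>0$ with $\tau\gamma<1$, and let $Z=Y\times\mathcal R$. Define $T(y,\sigma)=(y^+,\sigma^+)$ on $Z$ by
$$
y^+=\operatorname{prox}_{\tau\varphi}(y-\tau\sigma),\qquad\sigma^+=\sigma+\gamma\Pi(2y^+-y-\mathbf e). \tag{2.6}
$$
The iteration $z^{k+1}=Tz^k$ is CP-U [8, Section 3.1.3] with $\theta=1$, the dual index being shifted by one. We have multiplied both the cost and the scalar product by $h^2$, which does not change the iterates. We write
$$
z^k=(y^k,\sigma^k),\qquad y^k=(m^k,w^k),\qquad\sigma^k=\Gamma(u^k,\lambda^k),\qquad\langle u^k,1\rangle=0 .
$$
The point $z^*=(y^*,\sigma^*)$ is fixed by $T$.

As in [14], we equip $Z$ with the Euclidean norm
$$
\|(y,\sigma)\|_M^2=\tau^{-1}\|y\|^2-2\langle y,\sigma\rangle+\gamma^{-1}\|\sigma\|^2 .
$$
It is equivalent to the product norm, with constants depending only on $\tau$ and $\gamma$. Set $\xi^+=(y-y^+)/\tau-\sigma\in\partial\varphi(y^+)$. Since $\Pi y^*=\Pi\mathbf e$, (2.6) gives
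$$
\langle z-Tz,(y',\sigma')\rangle_M=\langle\xi^++\sigma^+,y'\rangle-\langle y^+-y^*,\sigma'\rangle\qquad\forall\,(y',\sigma')\in Z. \tag{2.7}
$$
Consequently, for $z_1,z_2\in Z$,
$$
\|z_1-z_2\|_M^2-\|Tz_1-Tz_2\|_M^2=\|(z_1-Tz_1)-(z_2-Tz_2)\|_M^2+2\langle\xi_1^+-\xi_2^+,y_1^+-y_2^+\rangle . \tag{2.8}
$$
The last term is nonnegative, so $T$ is firmly nonexpansive.

The next lemma turns approximate subsolutions into approximate fixed points.

**Lemma 2.2.** *Let $\varepsilon\ge0$ and let $\tilde u$ and $\rho\ge0$ be grid functions such that*
$$
H(\tilde u)+\rho\le H(u^*)+\varepsilon .
$$
*Set $\tilde z=(y^*,\Gamma(\tilde u,\lambda^*+\varepsilon))$. For $z\in Z$, write the primal part of $Tz$ as $y^+=(m,mv)$ with $v\in K$. Then*
$$
\|Tz-\tilde z\|_M^2+\|Tz-z\|_M^2+\langle m,\,|v-v(\tilde u)|^2+2\rho\rangle\le\|z-\tilde z\|_M^2+2\varepsilon .
$$

**Proof.** Let $\tilde\sigma$ be the dual part of $\tilde z$. By (2.7) and convexity,
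$$
\langle z-Tz,Tz-\tilde z\rangle_M=\langle\xi^++\tilde\sigma,y^+-y^*\rangle\ge\big[\varphi(y^+)+\langle\tilde\sigma,y^+\rangle\big]-\big[\varphi(y^*)+\langle\tilde\sigma,y^*\rangle\big].
$$
By (2.5) and $H(u^*)=V+m^*+\lambda^*$, the first bracket is at least
$$
\big\langle m,\ \tfrac12|v-v(\tilde u)|^2+\rho+\tfrac12m-m^*\big\rangle .
$$
The second bracket is $\varphi(y^*)+\lambda^*+\varepsilon$, which equals $-\frac12\|m^*\|^2+\varepsilon$ by the equality case of (2.5). Thus
$$
2\langle z-Tz,Tz-\tilde z\rangle_M\ge\langle m,|v-v(\tilde u)|^2+2\rho\rangle+\|m-m^*\|^2-2\varepsilon .
$$
Expanding $\|z-\tilde z\|_M^2$ gives the result. ∎

## 3 Worst-case complexity for a general potential

In this section, $c$ and $C$ are positive constants depending only on $\tau$, $\gamma$, $\|V\|_\infty$ and, where it appears, $R$.

### 3.1 Upper bounds

**Proposition 3.1.** *Let $\|z^0-z^*\|_M\le R$, $z^k=T^kz^0$ and $r_k=\|z^k-z^{k-1}\|_M$. For every $k\ge1$:*

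(i) $r_k\le Rk^{-1/2}$, $\ \|m^k-m^*\|\le Ck^{-1/4}$ *and* $|\lambda^k-\lambda^*|\le C\|y^*\|k^{-1/4}$.

(ii) *For every $\vartheta\in\,]0,1]$,*
$$
\big\|(v(u^k)-v^*)\mathbf 1_{\{m^*\ge\vartheta\}}\big\|^2\le\frac C\vartheta\min\Big\{\frac1{\sqrt k},\frac1{h^2k}\Big\}.
$$

(iii) $\|z^k-z^*\|_M^2\le(1+ch^2\mu)^{-k}\|z^0-z^*\|_M^2$.

**Proof.** Let $\xi^k=(y^{k-1}-y^k)/\tau-\sigma^{k-1}\in\partial\varphi(y^k)$, and let $v^k$ be the associated field in (2.3). Then
$$
\|v^k-v(u^k)\|\le\|\xi^k+\sigma^k\|\le Cr_k. \tag{3.1}
$$
Set $\eta^k=y^k-y^*$, $d^k=y^k-y^{k-1}$ and
$$
g_k=\varphi(y^*)-\varphi(y^k)+\langle\xi^k,\eta^k\rangle,\qquad E_k=\|z^{k-1}-z^*\|_M^2-\|z^k-z^*\|_M^2 .
$$
From (2.8), the inclusion $-\sigma^*\in\partial\varphi(y^*)$ and Lemma 2.1(i),
$$
E_k=r_k^2+2\langle\xi^k+\sigma^*,\eta^k\rangle\ge r_k^2+2g_k,\qquad2g_k\ge\|m^k-m^*\|^2+\langle m^*,|v^k-v^*|^2\rangle . \tag{3.2}
$$

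*Proof of (i).* We have $\sum_kE_k\le R^2$, and $r_k$ is nonincreasing. Hence $r_k\le Rk^{-1/2}$ and $E_k\le2Rr_k\le2R^2k^{-1/2}$. With (3.2), this gives the bound on $m^k$.

The vectors $a^k=\xi^k-(V+m^k,0)$ and $a^*=-\sigma^*-(V+m^*,0)$ are subgradients of the sublinear function $\mathcal B$ at $y^k$ and $y^*$. So $\langle a^k-a^*,y^*\rangle\le0\le\langle a^k-a^*,y^k\rangle$, and therefore
$$
|\langle a^k-a^*,y^*\rangle|\le\langle a^k-a^*,\eta^k\rangle\le E_k/2 .
$$
Moreover,
$$
\lambda^k-\lambda^*=\langle\sigma^k-\sigma^*,y^*\rangle=\langle\sigma^k+\xi^k,y^*\rangle-\langle a^k-a^*,y^*\rangle-\langle m^k-m^*,m^*\rangle .
$$
Since $\|y^*\|\ge1$, we obtain
$$
|\lambda^k-\lambda^*|\le C\|y^*\|\sqrt{E_k}, \tag{3.3}
$$
which completes (i).

*Proof of (ii).* By Lemma 2.1(iii), (3.1) and $\|z^k-z^*\|_M\le R$, the functions $m^k,m^*,v^k,v^*$ are bounded by $C/h$ in the maximum norm. Using $mv-m'v'=(m-m')v+m'(v-v')$ and Lemma 2.1(i), we get
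$$
\|\eta^k\|^2\le Ch^{-2}g_k,\qquad\|d^{k+1}\|^2\le Ch^{-2}\langle\xi^{k+1}-\xi^k,d^{k+1}\rangle\le Ch^{-2}(r_k^2-r_{k+1}^2). \tag{3.4}
$$
The last step uses (2.8). In particular, $\sum_{i\ge j}\|d^i\|^2\le Ch^{-2}r_j^2$.

Let $A=\tau^{-1}\mathrm{Id}-\gamma\Pi$. By (2.6),
$$
\xi^{k+1}-\xi^k=-A(d^{k+1}-d^k)-\gamma\Pi\eta^{k+1}.
$$
By convexity, $g_{k+1}-g_k\le\langle\xi^{k+1}-\xi^k,\eta^{k+1}\rangle$. Hence $\ell_k=g_k+\langle Ad^k,\eta^k\rangle$ satisfies
$$
\ell_{k+1}\le\ell_k+\langle Ad^k,d^{k+1}\rangle .
$$
Also, (3.4) gives $|\ell_k-g_k|\le g_k/2+Ch^{-2}r_k^2$. It follows that
$$
g_k\le3g_j+Ch^{-2}r_j^2\le Ch^{-2}E_j\qquad\text{for }1\le j\le k .
$$
Averaging over $j$ gives $g_k\le C/(h^2k)$. We also have $g_k\le E_k\le Ck^{-1/2}$. Now (ii) follows from (3.1) and (3.2).

*Proof of (iii).* By (3.1) and (3.2), $\|v(u^k)-v^*\|^2\le CE_k/\mu$. By (2.1), the same bound holds for $\|[D_h(u^k-u^*)]\|^2$. Thus $\|\Gamma(u^k-u^*,0)\|^2\le CE_k/(h^2\mu)$. Together with (3.3), (3.4) and $\|y^*\|\le C/h$, this yields $\|z^k-z^*\|_M^2\le CE_k/(h^2\mu)$. The definition of $E_k$ gives (iii). ∎

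### 3.2 A lower bound for stable accelerations

Given real coefficients $(c_{k,j})_{0\le j<k}$, consider the method which, applied to a map $S$, generates
$$
z^k=z^0+\sum_{j<k}c_{k,j}\,(Sz^j-z^j). \tag{3.5}
$$
We call it *$\Lambda$-stable* if $\|z^k-\hat z\|\le\Lambda\|z^0-\hat z\|$ for all $k$ and $z^0$, whenever $S$ is firmly nonexpansive on a Euclidean space and $S\hat z=\hat z$.

A method is $1$-stable if each new point is a prescribed convex combination of earlier points $z^j$ and reflections $2Sz^j-z^j$. This covers the plain iteration, relaxation with parameters in $[0,2]$, averaging, Halpern's iteration [13], and restarts at scheduled times.

**Lemma 3.1.** *Let $S$ be firmly nonexpansive on a Euclidean space. Let $\varepsilon>0$, and suppose that $\tilde z$ satisfies*
$$
\|Sz-\tilde z\|^2+\|Sz-z\|^2\le\|z-\tilde z\|^2+2\varepsilon\qquad\text{for all }z .
$$
*Then every $\Lambda$-stable method applied to $S$ satisfies*
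$$
\|z^k-\tilde z\|^2\le\Lambda^2\big(\|z^0-\tilde z\|^2+32\Lambda k\varepsilon\big).
$$

The proof is in the Appendix.

**Theorem 3.1.** *Let $V$ be continuous, $\nu\in\,]0,1]$ and $N\ge4$.*

(i) *If $\|z^0-z^*\|_M\le R$, then $\|T^kz^0-z^*\|_M\le\frac12\|z^0-z^*\|_M$ for all $k\ge C/(h^2\mu)$.*

(ii) *There is $z^0\in Z$, with primal part $y^*$ and $0<\|z^0-z^*\|_M\le C\nu h^2$, such that every $\Lambda$-stable method applied to $T$ satisfies*
$$
\|z^k-z^*\|_M\ge\tfrac12\|z^0-z^*\|_M\qquad\text{for all }k\le\frac{c\,\nu h^2}{\Lambda^3\mu}.
$$

**Proof.** Assertion (i) follows from Proposition 3.1(iii).

For (ii), let $x_0$ be a node with $m^*(x_0)=\mu$. For $t\ge0$, solve (2.2) with the $m$-independent coupling $H(u^*)-t\mathbf 1_{x_0}$. This gives $(m_t,u_t,\varepsilon_t)$ with
$$
H(u_t)+t\mathbf 1_{x_0}=H(u^*)+\varepsilon_t. \tag{3.6}
$$
Lemma 2.1(ii), applied to two solutions in both orders, and (2.1) show that $(u_t,\varepsilon_t)$ is unique. Applied to $u^*$ and $u_t$, the same lemma gives
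$$
th^2\mu\le\varepsilon_t\le th^2m_t(x_0)\le t. \tag{3.7}
$$
Summing (3.6) over the grid shows that $u_t$ is locally bounded in $t$. By compactness and uniqueness, $t\mapsto u_t$ is continuous. Moreover, $u_0=u^*$, and $H(u_t)-H(u^*)$ has oscillation $t$. We can therefore fix $t>0$ such that
$$
\|\Gamma(u_t-u^*,0)\|=\delta:=\nu h^2/4 .
$$

The second equation in (2.2) says that $m$ is invariant for the Markov chain which jumps from $x$ to its $l$-th neighbour at rate $\nu/h^2+|v^l(u)(x)|/h$. Since $\|v(u_t)-v^*\|_\infty\le\delta/h$, each rate for $u_t$ is the corresponding rate for $u^*$ times a factor in $[1-h^2/4,1+h^2/4]$.

By the Markov chain tree formula [12, Chapter 6, Lemma 3.1], the invariant probability of a node is proportional to the sum, over spanning trees directed to that node, of the product of the $N^2-1$ rates in the tree. Hence, as in the perturbation bound of [19],
$$
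m_t(x_0)\le\Big(\frac{1+h^2/4}{1-h^2/4}\Big)^{N^2-1}\mu\le2\mu .
$$
By (3.7), $\varepsilon_t\le2th^2\mu\le t/2$. Evaluating (3.6) at $x_0$ and using the convexity of $|P_K\cdot|^2/2$, we get
$$
t/2\le t-\varepsilon_t\le(1+|v^*(x_0)|)\,\delta/h\le C\delta/h^2 .
$$
Thus $0<\varepsilon_t\le C\mu\delta$.

Take $z^0=\tilde z=(y^*,\Gamma(u_t,\lambda^*+\varepsilon_t))$. Then $\|z^0-z^*\|_M^2=(\delta^2+\varepsilon_t^2)/\gamma$. Lemmas 2.2 and 3.1 give $\|z^k-z^0\|_M^2\le C\Lambda^3k\mu\delta$. This is at most $\delta^2/(4\gamma)$ in the stated range of $k$, and (ii) follows. ∎

## 4 Exact behaviour from the uniform initialization

We now show that an error of order one persists from the natural starting point. Throughout this section we make three assumptions.

**(H1)** $V$ depends only on the first coordinate, denoted by $x$. It is Lipschitz, even, strictly increasing on $[0,1/2]$, and $V(1/2)-\int_0^1V>1$.

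**(H2)** $(\nu,h)\to(0,0)$ along a sequence with $N=2n$ even, $\kappa_h:=h/\nu\to\kappa\in[0,+\infty[$ and $\nu\log h\to0$.

**(H3)** $z^0=(\mathbf e,0)$ and $z^k=T^kz^0$, with $\tau$ and $\gamma$ fixed.

For example, $h=\nu^a$ satisfies the limit conditions in (H2) for every $a\ge1$. All limits are taken along the sequence in (H2), and inequalities are understood for $\nu$ small enough. Constants do not depend on $\nu$, $h$ or the iteration index.

Let $\bar\lambda$ solve $\int_0^1(V+\bar\lambda)^-=1$, and set $\bar m=(V+\bar\lambda)^-$ and $W=(V+\bar\lambda)^+$. By (H1), $V+\bar\lambda$ has a unique zero $\bar x\in\,]0,1/2[$. The inviscid density $\bar m$ vanishes on $[\bar x,1-\bar x]$. For $x\in[0,1/2]$, define
$$
U(x)=\int_0^x\sqrt{2W},\qquad\Phi(x)=\int_0^x\psi_\kappa\big(\sqrt{2W}\big),\qquad\psi_\kappa(a)=\frac{\log(1+\kappa a)}\kappa,
$$
with $\psi_0(a)=a$. Both $U$ and $\Phi$ vanish on $[0,\bar x]$ and increase strictly on $[\bar x,1/2]$. They coincide if $\kappa=0$.

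The map $T$ commutes with translations in the second coordinate. It also commutes with the reflection $x\mapsto-x$, which acts on fluxes by $(w^1,w^2)\mapsto(-w^2,-w^1)$. Hence $z^k$ depends only on $x$, and $u^k$ is even. By uniqueness, $m^*$ and $u^*$ are also even functions of $x$. We use a single index $i\in\mathbb Z/N\mathbb Z$ and identify grid functions with step functions.

If $u$ is even, then $p=D_1u$ is *odd*, in the sense that $p_{-1-i}=-p_i$. Every odd $p$ arises in this way, and
$$
\Gamma(u,0)=Lp,\qquad(Lp)_i=\Big(\frac{p_i-p_{i-1}}{\kappa_h},\,p_i,\,p_{i-1},\,0,\,0\Big),
$$
$$
H(u)_i=\frac{p_{i-1}-p_i}{\kappa_h}+\tfrac12(p_{i-1}^+)^2+\tfrac12(p_i^-)^2. \tag{4.1}
$$
If $p_0,\dots,p_{n-1}\ge0$, this becomes
$$
H(u)_0=-\frac{2p_0}{\kappa_h},\qquad H(u)_i=\frac{p_{i-1}-p_i}{\kappa_h}+\frac{p_{i-1}^2}2\ \ (0<i<n),\qquad H(u)_n=\frac{2p_{n-1}}{\kappa_h}+p_{n-1}^2. \tag{4.2}
$$
We write $p^k=D_1u^k$, $p^*=D_1u^*$ and $Q=H(u^*)=V+m^*+\lambda^*$.

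### 4.1 The discrete equilibrium

**Lemma 4.1.** *The following assertions hold.*

(i) *For $0\le i<n$, we have $p_i^*\ge0$ and $m_i^*=(1+\kappa_hp_i^*)m_{i+1}^*$.*

(ii) *$y^*$, $\lambda^*$ and $Lp^*$ are uniformly bounded.*

(iii) *$\lambda^*\to\bar\lambda$. Moreover, $m^*\to\bar m$ and $p^*\to\sqrt{2W}$ locally uniformly on $]0,1/2[$.*

(iv) *$\nu\log(1/m^*)\to\Phi$ uniformly on $[0,1/2]$.*

**Proof.** We drop the stars.

*Proof of (i).* The second equation in (2.2) says that the current
$$
J_i=\frac{m_i-m_{i+1}}{\kappa_h}+m_ip_i^--m_{i+1}p_i^+
$$
is constant. Since it is odd, it vanishes. Thus $p_i$ has the sign of $m_i-m_{i+1}$.

Suppose that $\{a,\dots,b-1\}$ is a maximal run of indices in $\{0,\dots,n-1\}$ on which $p<0$. Then $p_{a-1}\ge0$ and $p_b\ge0$; when $a=0$ or $b=n$, this follows from oddness. By (4.1), $Q_a>0>Q_b$. This contradicts $V_b+m_b>V_a+m_a$. Hence $p_i\ge0$, and $J=0$ gives the recursion.

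*Proof of (ii).* We have $m_0\ge1\ge m_n$ by (i), and $Q_0\le0\le Q_n$ by (4.2). These inequalities bound $\lambda$ and $m_0=\max m$, hence also $Q$. If $p_{i-1}=\max_{0\le j<n}p_j$, then (4.2) gives $p_{i-1}^2/2\le Q_i$. So $p$ is bounded, and (4.2) bounds $(p_i-p_{i-1})/\kappa_h$.

*Proof of (iii).* By Helly's theorem, along a subsequence $\lambda\to\lambda'$ and $m\to m'$ pointwise, with $m'$ monotone on $[0,1/2]$. For smooth $\zeta\ge0$,
$$
\langle Q,\zeta\rangle\ge\nu\langle p,D_1\zeta\rangle\to0,
$$
so $V+m'+\lambda'\ge0$ a.e. Lemma 2.1(ii) with $u=0$ gives $\langle m,Q\rangle\le0$. Therefore $m'(V+m'+\lambda')=0$ a.e., and so $m'=(V+\lambda')^-$ a.e. The mass constraint gives $\lambda'=\bar\lambda$. Thus the whole sequence converges. Monotonicity of $m$ and continuity of $\bar m$ give $m\to\bar m$ and $Q\to W$ locally uniformly on $]0,1/2[$.

For $P>0$ and $0<i<n$, (4.2) can be written as
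$$
(p_{i-1}-P)\Big(1+\frac{\kappa_h}2(p_{i-1}+P)\Big)=p_i-P+\kappa_h\Big(Q_i-\frac{P^2}2\Big).
$$
Fix $x\in\,]0,1/2[$ and $P>\sqrt{2W(x)}$. For some $\delta>0$, we have $Q\le P^2/2$ on $[x-2\delta,x+2\delta]$. On this interval,
$$
(p_{i-1}-P)^+\le\frac{(p_i-P)^+}{1+\kappa_hP/2}.
$$
Iterating gives $(p-P)^+\le Ce^{-c\delta/\nu}$ on $[x-\delta,x+\delta]$. If $0<P<\sqrt{2W(x)}$, the same argument applies to $(P-p)^+$. This proves (iii).

*Proof of (iv).* By (i), $\nu\log(m_0/m_i)=h\sum_{j<i}\psi_{\kappa_h}(p_j)$. Since $1\le m_0\le C$, the result follows from (ii), (iii) and dominated convergence. ∎

By (ii), $\|z^0-z^*\|_M$ and $\|y^*\|$ are bounded. Proposition 3.1 therefore applies with uniform constants. In particular,
$$
\|z^k\|_M\le C,\qquad\|m^k-m^*\|+|\lambda^k-\lambda^*|\le Ck^{-1/4}. \tag{4.3}
$$

Next we construct a subsolution which is strict far inside the empty region and whose defect is exponentially small.

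**Lemma 4.2.** *Let $s\ge0$ and $x_1\in\,]0,1/2[$ satisfy $\Phi(x_1)>s$. There are constants $s'>s$ and $\rho_0>0$, and even grid functions $\tilde u$ with $\Gamma(\tilde u,0)$ uniformly bounded, such that*
$$
H(\tilde u)+\rho_0\mathbf 1_{[x_1,1-x_1]}\le H(u^*)+e^{-s'/\nu}.
$$

**Proof.** Choose $x_0\in\,]\bar x,x_1[$ close to $\bar x$, then $t\in\,]0,\sqrt{2W(x_0)}[$ small, and then $s'$, so that
$$
\int_{x_0}^{x_1}\psi_\kappa\big(\sqrt{2W}-t/2\big)>s'>s. \tag{4.4}
$$
Write $p=p^*$, $i_0=\lceil x_0/h\rceil$ and $i_1=\lceil x_1/h\rceil-1$. By Lemma 4.1(iii), $p_i>t$ for $i_0\le i\le i_1$. For these $i$, define
$$
G_i=t\prod_{j=i}^{i_1-1}\big(1+\kappa_h(p_j-t/2)\big)^{-1}.
$$
Extend $G$ by $G_{i_0}$ for $i<i_0$ and by $t$ for $i>i_1$. By (4.4), $G_{i_0}=o(e^{-s'/\nu})$. For $0\le i<n$, set
$$
q_i=G_i-G_{i_0}\in[0,t],\qquad\tilde p_i=(p_i-q_i)^+ .
$$
Extend $\tilde p$ to an odd function and let $D_1\tilde u=\tilde p$. We use (4.2) in three ranges.

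*Case $0\le i\le i_0$.* Here $\tilde p=p$ on both adjacent edges, so $H(\tilde u)_i=Q_i$.

*Case $i_0<i\le i_1$.* Here $\tilde p=p-q$ on both adjacent edges, and $(q_i-q_{i-1})/\kappa_h=(p_{i-1}-t/2)(q_{i-1}+G_{i_0})$. Since $q_{i-1}\le t$,
$$
H(\tilde u)_i-Q_i=\frac{q_i-q_{i-1}}{\kappa_h}-q_{i-1}\Big(p_{i-1}-\frac{q_{i-1}}2\Big)\le CG_{i_0}\le e^{-s'/\nu}.
$$

*Case $i_1<i\le n$.* Here $q$ has the constant value $\bar q=t-G_{i_0}\ge t/2$. If $p_{i-1}>\bar q$, then, also for $i=n$,
$$
H(\tilde u)_i-Q_i\le-\bar q\,(p_{i-1}-\bar q/2)\le-t^2/8 .
$$
Otherwise $\tilde p_{i-1}=0$, so $H(\tilde u)_i\le0$, while $Q_i\ge V(x_1)+\lambda^*\ge W(x_1)/2$.

The inequality follows with $\rho_0=\min\{t^2/8,W(x_1)/2\}$. Finally, $L\tilde p$ is bounded, because $0\le\tilde p_i\le p_i$ for $0\le i<n$ and both $Lp$ and $(q_i-q_{i-1})/\kappa_h$ are bounded. ∎

### 4.2 The iterates in the empty region

During the first iterations, the algorithm follows its inviscid version, in which $u$ and $w$ remain zero.

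**Lemma 4.3.** *For every $j\ge0$, $\ \|w^j\|+\|Lp^j\|\le C\nu j$.*

**Proof.** Let $\hat m^0=1$, $\hat\lambda^0=0$ and
$$
\hat m^{j+1}=\frac{(\hat m^j-\tau\hat\lambda^j-\tau V)^+}{1+\tau},\qquad\hat\lambda^{j+1}=\hat\lambda^j+\gamma\big(\langle2\hat m^{j+1}-\hat m^j,1\rangle-1\big).
$$
By induction, $\|D_1\hat m^j\|_\infty\le\operatorname{Lip}V$. Set $\hat z^j=((\hat m^j,0),\hat\lambda^j\mathbf e)$, and let $\Pi_0$ be the orthogonal projection onto the range of $\Gamma(\cdot,0)$. Then
$$
T\hat z^j-\hat z^{j+1}=\big(0,\ \gamma\Pi_0(2\hat m^{j+1}-\hat m^j,0)\big).
$$
For a function $f$ of $x$ only, $\langle(f,0),\Gamma(u,0)\rangle=-\nu\langle D_1f,D_1u\rangle$. Hence $\|\Pi_0(f,0)\|\le\nu\|D_1f\|$, and $\|T\hat z^j-\hat z^{j+1}\|_M\le C\nu$. Since $T$ is nonexpansive and $\hat z^0=z^0$, we get $\|z^j-\hat z^j\|_M\le C\nu j$. The result follows because $Lp^j$ is orthogonal to $\mathbf e$. ∎

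The next proposition is the central step. Its proof uses the fact that, on functions with our symmetry, $\Pi_0$ is local up to exponential tails of width $\nu$.

**Proposition 4.1.** *Let $k\ge1$ depend on $(\nu,h)$, with $\nu\log k\to s$. Let $x\in\,]0,1/2[$ satisfy $\Phi(x)>s$. Then $p^k\to0$ in $L^2(x,1/2)$.*

**Proof.** Let $k_0=\lceil\nu^{-1/2}\rceil$. By Lemma 4.3, we may assume that $k>k_0$. Choose $x_1<x$ with $\Phi(x_1)>s$, and set $\delta=(x-x_1)/2$.

*Step 1: the accumulated mass is bounded.* Apply Lemma 2.2 with the subsolution of Lemma 4.2, and sum over the first $k$ iterations. Since $\|z^0-\tilde z\|_M\le C$ and $ke^{-s'/\nu}\to0$,
$$
\sum_{j=1}^k\big\langle m^j,\ |v^j-v(\tilde u)|^2+2\rho_0\mathbf 1_{[x_1,1-x_1]}\big\rangle\le C,
$$
where $w^j=m^jv^j$. Since $v(\tilde u)$ is bounded, $|y^j|\le Cm^j(1+|v^j-v(\tilde u)|^2)$. Therefore
$$
\sum_{j=1}^k\big\langle|y^j|,\mathbf 1_{[x_1,1-x_1]}\big\rangle\le C. \tag{4.5}
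$$

*Step 2: localization of the dual variable.* Let $a$ be an integer with $ah\in[x_1,x_1+\delta]$, and let $I_a=\{a,\dots,N-a\}$. Let $X_a$ be the space of odd functions supported in $\{a,\dots,N-a-1\}$. The elements of $LX_a\subset\mathcal R$ are supported in $I_a$ and are orthogonal to $\mathbf e$. Let $\Pi_a$ be the orthogonal projection onto $LX_a$, and write
$$
\sigma_a^j=\Pi_a\sigma^j=L\pi^j,\quad\pi^j\in X_a,\qquad\omega^j=p^j-\pi^j,\qquad y_a^j=y^j\mathbf 1_{I_a}.
$$
Then, by (2.6),
$$
\sigma^j-\sigma_a^j=\lambda^j\mathbf e+L\omega^j,\qquad\sigma_a^{j+1}=\sigma_a^j+\gamma\Pi_a(2y_a^{j+1}-y_a^j). \tag{4.6}
$$

The function $\omega^j$ is odd, and $L\omega^j$ is orthogonal to $LX_a$. Summation by parts gives
$$
\omega_{i+1}^j-2\omega_i^j+\omega_{i-1}^j=2\kappa_h^2\,\omega_i^j\qquad(a\le i\le N-a-1),
$$
with boundary values $\omega^j_{a-1}=-\omega^j_{N-a}=p^j_{a-1}$. Let $\varrho\in\,]0,1[$ solve $(1-\varrho)^2=2\kappa_h^2\varrho$. Since $\kappa_h$ is bounded, $c\kappa_h\le1-\varrho\le\sqrt2\,\kappa_h$. The solution of the boundary value problem is
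$$
\omega_i^j=p_{a-1}^j\,\frac{\varrho^{\,i-a+1}-\varrho^{\,N-a-i}}{1-\varrho^{\,N-2a+1}}\qquad(a-1\le i\le N-a),
$$
and the denominator tends to $1$ uniformly in $a$. By (4.3),
$$
\|p^j\|_\infty^2\le\|p^j\|^2+2\|p^j\|\,\|D_1p^j\|\le C\nu^{-1}\|Lp^j\|^2\le C/\nu .
$$
Thus, on $I_a$,
$$
|L\omega^j|\le C\nu^{-1/2}\chi_a,\qquad\text{where }\ (\chi_a)_i=\big(\varrho^{\,i-a}+\varrho^{\,N-a-i}\big)\mathbf 1_{I_a}(i). \tag{4.7}
$$

*Step 3: a local energy inequality.* Set $z_a^j=(y_a^j,\sigma_a^j)$ and $\mathcal E_a^j=\|z_a^j\|_M^2$. Using $(y^j-y^{j+1})/\tau=\xi^{j+1}+\sigma^j$ and (4.6), we find
$$
\tfrac12(\mathcal E_a^j-\mathcal E_a^{j+1})\ge\langle z_a^j-z_a^{j+1},z_a^{j+1}\rangle_M=\big\langle\xi^{j+1}+\lambda^j\mathbf e+L\omega^j,\ y_a^{j+1}\big\rangle .
$$
In this computation, all terms containing $\sigma_a^{j+1}$ cancel. By (2.3), at each node
$$
(\xi^{j+1}+\lambda^j\mathbf e)\cdot y^{j+1}=\hat b(y^{j+1})+(V+\lambda^j+m^{j+1})\,m^{j+1}.
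$$
For $j\ge k_0$, this is nonnegative on $I_a$. Indeed, (4.3) and Lemma 4.1(iii) give $V+\lambda^j\ge W(x_1)-o(1)>0$ there. Summing over $k_0\le j<k$ and using (4.7), we obtain
$$
\mathcal E_a^k\le\mathcal E_a^{k_0}+C\nu^{-1/2}\sum_{j=1}^k\langle\chi_a,|y^j|\rangle. \tag{4.8}
$$

The first term tends to zero uniformly in $a$. Indeed, Lemma 4.3 gives $\|w^{k_0}\|+\|\sigma_a^{k_0}\|\le C\nu^{1/2}$. Moreover, (4.3) and Lemma 4.1(iv) give
$$
\|m^{k_0}\mathbf 1_{I_a}\|\le Ck_0^{-1/4}+\max_{[x_1,1-x_1]}m^*\to0 .
$$

*Step 4: choice of the cut.* There are at least $\delta/(2h)$ admissible values of $a$, and
$$
\sum_a\chi_a\le\frac2{1-\varrho}\,\mathbf 1_{[x_1,1-x_1]}\le\frac{C\nu}h\,\mathbf 1_{[x_1,1-x_1]} .
$$
By (4.5), for some $a$ the sum in (4.8) is at most $C\nu/\delta$. With this choice, $\mathcal E_a^k\to0$, and hence $\|\pi^k\|\to0$. By (4.7), $|\omega^k|\le C\nu^{-1/2}e^{-c\delta/\nu}$ on $[x,1/2]$. Since $p^k=\pi^k+\omega^k$, the result follows. ∎

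### 4.3 Asymptotics of the iterates

For $s\in[0,+\infty]$, let $x(s)=\max\{x\in[0,1/2]\,;\,\Phi(x)\le s\}$.

**Theorem 4.1.** *Assume (H1)–(H3). Let $k\ge1$ depend on $(\nu,h)$, with $\nu\log k\to s\in[0,+\infty]$. Then*
$$
D_1u^k\to\sqrt{2W}\,\mathbf 1_{[0,x(s)]}\qquad\text{in }L^1(0,1/2). \tag{4.9}
$$
*In particular, uniformly on $[0,1/2]$,*
$$
u^k-u^k(0)\to\min\{U,U(x(s))\},\qquad\text{whereas}\qquad u^*-u^*(0)\to U .
$$
*If $\kappa=0$, the first limit is $\min\{U,s\}$. Moreover, (1.2) holds.*

**Proof.** By (4.3), $p^k$ is bounded in $L^2$. So it suffices to prove (4.9) on $[0,x]$ for each $x<x(s)$, and on $[x,1/2]$ for each $x>x(s)$. The second case is Proposition 4.1.

Let $x<x(s)$, and suppose first that $s>0$. Choose $s_1$ with $\Phi(x)<s_1<s$. By Lemma 4.1(iv), $m^*\ge e^{-s_1/\nu}$ on $[0,x+h]$. Proposition 3.1(ii), (2.1) and (H2) give
$$
\|p^k-p^*\|^2_{L^2(0,x)}\le\frac{Ce^{s_1/\nu}}{h^2k}\to0 .
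$$
By Lemma 4.1, $p^*\to\sqrt{2W}$ in $L^2(0,1/2)$, which proves the claim in this case.

Suppose now that $s=0$. Then $x<\bar x$, so on $[0,x+h]$ we have $W=0$ and $m^*\ge c>0$. If $k\le\nu^{-1/2}$, Lemma 4.3 gives $\|p^k\|\le C\nu^{1/2}$. Otherwise, Proposition 3.1(ii) gives $\|p^k-p^*\|^2_{L^2(0,x)}\le C\nu^{1/4}$. In both cases $p^k\to0$ in $L^2(0,x)$. This proves (4.9). The uniform limits follow by integration.

By Lemma 4.1, $\mathbf 1_{\{km^*\ge1\}}p^*$ also converges in $L^1$ to the right side of (4.9). Every choice of $k=k(\nu,h)$ has a subsequence along which $\nu\log k$ converges in $[0,+\infty]$. This gives (1.2) on $[0,1/2]$, and the other half of the torus is symmetric. ∎

Write $\operatorname{osc}u=\max u-\min u$.

**Corollary 4.1.** *Assume (H1)–(H3).*

(i) *Let $0<\varepsilon<U(1/2)$, and let $x_\varepsilon$ solve $U(x_\varepsilon)=U(1/2)-\varepsilon$. The first index $k_\varepsilon\ge1$ with $\operatorname{osc}(u^{k_\varepsilon}-u^*)\le\varepsilon$ satisfies*
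$$
\nu\log k_\varepsilon\to\Phi(x_\varepsilon)>0 .
$$

(ii) *Stop at the first $k$ with $\|y^k-y^{k-1}\|\le h^3/5$, as in [8, Section 4], using either our norm or the unweighted Euclidean norm. Then the returned function satisfies*
$$
\|u^k\|_\infty\to0,\qquad\operatorname{osc}(u^k-u^*)\to U(1/2)>0 .
$$

**Proof.** By Theorem 4.1, if $\nu\log k\to s$, then $\operatorname{osc}(u^k-u^*)\to U(1/2)-U(x(s))$. This limit exceeds $\varepsilon$ when $s<\Phi(x_\varepsilon)$, so no subsequence of $\nu\log k_\varepsilon$ converges to such an $s$. The limit is less than $\varepsilon$ when $s>\Phi(x_\varepsilon)$, so for such $s$ we eventually have $k_\varepsilon\le\lceil e^{s/\nu}\rceil$. This proves (i).

By Proposition 3.1(i), either norm of $y^k-y^{k-1}$ is at most $C/(h\sqrt k)$. The algorithm thus stops with $k\le Ch^{-8}$. By (H2), $\nu\log k\to0$, and (ii) follows from Theorem 4.1 with $s=0$. ∎

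**Remark 4.1.** Take $V(x)=16|x|$ on $[-1/2,1/2]$. Then $\bar\lambda=-4$, $\bar x=1/4$ and $U(1/2)=\sqrt2/3$. With $h=\nu^2$ and $0<\varepsilon<\sqrt2/3$,
$$
k_\varepsilon=\exp\Big(\frac{\sqrt2/3-\varepsilon+o(1)}\nu\Big).
$$
With $h=\nu$, the count is exponential in the number of grid points per direction. The exponent does not depend on the step sizes.

**Remark 4.2.** Under (H1) and (H2), Lemma 4.1(iv) gives $\mu=\exp(-(\Phi(1/2)+o(1))/\nu)$. The two bounds of Theorem 3.1 then have the same exponent $\Phi(1/2)$. Thus no $\Lambda$-stable method with fixed $\Lambda$ improves the worst-case exponent.

**Remark 4.3.** Reading the feedback from the primal variables does not help. Where $m^k>0$, the quotient $w^k/m^k$ equals $v^k$, and $\|v^k-v(u^k)\|\le Ck^{-1/2}$ by (3.1). Where $m^k=0$, the quotient is undefined.

**Concluding remarks.** In the examples of Section 4, CP-U computes $m^*$ and $\lambda^*$ at a rate independent of $\nu$ and $h$, by (4.3). It computes the feedback only where the density exceeds the reciprocal of the iteration count. The obstruction lies in the iteration: in these examples, $U$ can be approximated from $\lambda^k$ by a single quadrature. Our lower bounds do not cover such post-processing, nor variable step sizes or adaptive metrics. We have not treated the other algorithms of [8]. Whether (1.2) holds for potentials that depend on both variables remains open.

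## References

[1] Y. Achdou and I. Capuzzo-Dolcetta. Mean field games: numerical methods. *SIAM J. Numer. Anal.* 48, 2010.

[2] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[3] H. Al Abdulaziz, Y. Ashrafyan, Y. Gevorgyan and D. Gomes. Bregman-projected mirror methods for regularized stationary mean-field games. arXiv:2606.19611.

[4] D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201, 2023.

[5] E. Bayraktar, I. Ekren, L. Vy and Z. Zhang. Primal–dual Kullback–Leibler mirror-prox for dynamic mean field games. arXiv:2611.21837.

[6] J. F. Bonnans, P. Lavigne and L. Pfeiffer. Discrete potential mean field games: duality and numerical resolution. arXiv:2106.07463.

[7] L. Briceño-Arias, D. Kalise, Z. Kobeissi, M. Laurière, Á. Mateos González and F. J. Silva. On the implementation of a primal-dual algorithm for second order time-dependent mean field games with local couplings. arXiv:1802.07902.

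[8] L. M. Briceño-Arias, D. Kalise and F. J. Silva. Proximal methods for stationary Mean Field Games with local couplings. arXiv:1608.07701.

[9] L. M. Briceño-Arias, F. J. Silva and X. Yang. Forward-backward algorithm for functions with locally Lipschitz gradient: applications to mean field games. arXiv:2306.16047.

[10] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[11] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.* 42, 2017.

[12] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[13] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73, 1967.

[14] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.

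[15] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Trans. Automat. Control* 52, 2007.

[16] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.

[17] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[18] L. Nurbekyan, S. Liu and Y. T. Chow. Monotone inclusion methods for a class of second-order non-potential mean-field games. arXiv:2403.20290.

[19] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.

[20] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[21] Z. Xiong and R. M. Freund. Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097.

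## Appendix

### Proof of Lemma 3.1

We use two classical results. Bernstein's inequality states that a polynomial of degree at most $k$, bounded by $\Lambda$ on the closed unit disc, has derivative bounded by $k\Lambda$ there. Kirszbraun's theorem [16] states that a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. The idea is to add one coordinate, so that $\tilde z$ becomes an exact fixed point of an extended map.

Fix $k\ge1$. The reflection $F=2S-\mathrm{Id}$ is nonexpansive. By the parallelogram identity and the hypothesis,
$$
\|Fz-\tilde z\|^2=2\|Sz-\tilde z\|^2+2\|Sz-z\|^2-\|z-\tilde z\|^2\le\|z-\tilde z\|^2+4\varepsilon. \tag{A.1}
$$

For $\zeta\in\mathbb C$ with $|\zeta|\le1$, multiplication by $(1+\zeta)/2$ is firmly nonexpansive on $\mathbb C=\mathbb R^2$ and fixes $0$. Applied to this map from the point $1$, method (3.5) generates $P_j(\zeta)$, where $P_j$ is a real polynomial of degree at most $j$ with $P_j(1)=1$. Stability gives $|P_j|\le\Lambda$ on the disc.

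Now fix $\zeta=1-1/(2\Lambda k)$. By Bernstein's inequality, $P_j(\zeta)\ge1/2$ for $j\le k$. Set $t_j=P_j(\zeta)\sqrt{32\Lambda k\varepsilon}>0$. Then
$$
(1-\zeta^2)\,t_j^2\ge\frac1{2\Lambda k}\cdot8\Lambda k\varepsilon=4\varepsilon. \tag{A.2}
$$
On the product of the given space with $\mathbb R$, define
$$
\hat F(z^j,t_j)=(Fz^j,\zeta t_j)\quad(0\le j<k),\qquad\hat F(\tilde z,0)=(\tilde z,0).
$$
This map does not increase distances between the points $(z^j,t_j)$, since $F$ is nonexpansive. By (A.1) and (A.2), it does not increase their distances to $(\tilde z,0)$ either. Extend it to a nonexpansive map on the whole product space.

Then $(\mathrm{Id}+\hat F)/2$ is firmly nonexpansive and fixes $(\tilde z,0)$. By induction, method (3.5) applied to this map from $(z^0,t_0)$ generates $(z^j,t_j)$ for $j\le k$. Stability gives
$$
\|z^k-\tilde z\|^2\le\Lambda^2\big(\|z^0-\tilde z\|^2+t_0^2\big)=\Lambda^2\big(\|z^0-\tilde z\|^2+32\Lambda k\varepsilon\big).\qquad∎
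$$
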